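# Evasion of Multi-Class Linear Classifiers with a Margin: Which Costs Admit an Efficient Attack?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary sees only the labels of a multi-class linear classifier and has no example of the class it wants to imitate. For which costs can it find a cheap disguise with few queries? We study norm costs, assuming that the target class has a fixed relative margin at some point within a known budget. For every normed space, in the worst case over linear feature maps, quasi-polynomially many queries suffice if and only if the induced costs are Euclidean up to polylogarithmic factors. If polynomially many suffice, the factor is $2^{O(\log^* n)}$ for $n$ features, although it need not be bounded. For each symmetric norm, we determine the logarithm of the query complexity up to logarithmic factors when the number of classes is at least proportional to the dimension. With $n$ classes and $n$ features, the complexity is polynomial for $\ell_2$, is $n^{\Theta(\log n)}$ for $\ell_1$ at small fixed margins, and is exponential in an explicit power of $n$ for every other $\ell_p$ norm.

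## 1 Introduction

A deployed classifier leaks information through the labels it returns. Lowd and Meek [15] showed that an adversary can use them to evade a binary linear classifier at nearly minimal cost. Nelson et al. [17] extended this to convex-inducing classifiers. When the target class is convex, their attack is polynomial for every convex cost. When only the adversary's own class is convex, $\ell_1$ costs remain easy while $\ell_2$ costs can require exponentially many queries. Both works give the adversary an instance of the target class.

Xiao, Stibor and Eckert [20] removed that assumption and asked for a near-optimal disguise in each class of a multi-class linear classifier. They proposed a search along coordinate lines, bounded its running time and tested it on text and faces. Their analysis does not guarantee that a prescribed class is found. Since the classes are convex, finding one is the main difficulty, and convex optimization can do the rest.

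Related work on learning convex partitions and Stackelberg games gives polynomial algorithms when the dimension or the number of regions is fixed [10, 2], or when all nonempty regions have inverse-polynomial volume [6]. Without such assumptions, exponentially many queries can be necessary [18]. These results leave open the natural case for a support vector machine, in which some instance of the target class is classified with a large margin. Such a class may still have exponentially small volume.

We show that the answer in this case is governed by the geometry of the cost. For a fixed relative margin, our contributions are:

1. For an arbitrary normed space, let $Q(n)$ be the worst-case query complexity over at most $n$ linear features and $n$ classes. Let $\Delta(n)$ be the largest Euclidean distortion of the induced costs. We prove
$$c\,\Delta(n)^{c}\le \ln(2Q(n)+1)\le C\,\Delta(n)^2\ln n ,$$
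where $c>0$ depends on the space. If $Q(n)$ is polynomial, then $\Delta(n)\le 2^{O(\log^* n)}$, where $\log^*$ is the iterated logarithm.
2. For a single symmetric norm, we identify a geometric parameter that equals the logarithm of the query complexity up to logarithmic factors, provided the number of classes is at least proportional to the dimension. For $\ell_p$ with $n$ classes and features it is of order $n^{\alpha(p)}$, where
$$\alpha(p)=\frac{(p-1)(2-p)}{p}\quad(1\le p\le2),\qquad \alpha(p)=1-\frac2p\quad(2\le p\le\infty).\tag{1}$$
Thus every cost strictly between $\ell_1$ and $\ell_2$ is much harder than both.
3. For the $\ell_1$ cost of [20], with $n$ classes and features and margin at most $1/30$, the complexity is $n^{\Theta(\log n)}$. The lower bound also holds in their setting of bounded features and linearly independent weights.

The form of the $\log^*$ theorem, its proof by iteration and the accompanying example are modeled on Johnson and Naor's work on dimension reduction [12]. Our algorithm combines a standard Gaussian change of measure with Maurey-type random sparsification, as used in games [14] and for symmetric norms [1].

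## 2 Problem Setup

The feature space is $\mathbb R^D$, with basis vectors $\delta_1,\dots,\delta_D$. We write $|x|_p$ for the $\ell_p$ norm and $B_p$ for its unit ball. Standard concentration and maximal inequalities are used as in [5].

### 2.1 Classifier and Adversary

The classifier is $f(x)=\operatorname{argmax}_j (w_j\cdot x+b_j)$, with at most $K$ classes, $K\ge2$. Ties go to the smallest index, so each class $\mathcal X_j=f^{-1}(j)$ is convex. The adversary holds one instance, which we place at the origin, and wants it to receive a given label $k$. It may evaluate $f$ adaptively and use randomness.

### 2.2 Adversarial Cost

The cost of $x$ is a known norm $\|x\|$ with unit ball $B$. The dual norm is $\|\cdot\|_*$, with unit ball $B_*$. The *distortion* of the cost is the least $\Delta$ such that $MB_2\subseteq B\subseteq\Delta MB_2$ for some matrix $M$.

Features are often linear measurements of a larger object, like the principal components of the face images in [20]. Let $\mathcal Z$ be a nonzero real normed space. A bounded linear surjection $T:\mathcal Z\to\mathbb R^D$ gives the *induced cost* $\|x\|=\inf\{\|z\|_{\mathcal Z}:Tz=x\}$. The duals of the induced costs are exactly the finite-dimensional subspaces of $\mathcal Z^*$.

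A cost is *symmetric* if it is invariant under permutations and sign changes of coordinates. We then normalize $\|\delta_d\|=1$. Weighted $\ell_p$ costs become symmetric after rescaling the features. For a symmetric cost, let $r$ be the largest number with $rB_2\subseteq B$, and define
$$\Lambda=\min\{\lambda\ge1: B\subseteq\lambda B_1+\sqrt\lambda\,rB_2\}.\tag{2}$$
We write $\Lambda_n$ for this parameter of the restriction to the first $n$ coordinates.

### 2.3 Disguised Instances

As in [15, 20], let $\mathrm{MAC}(k)=\inf_{x\in\mathcal X_k}\|x\|$. An *$\epsilon$-IMAC* is an instance of class $k$ with cost at most $(1+\epsilon)\mathrm{MAC}(k)$. We take the adversary's known budget as the unit of cost.

**Definition 1 (Margin and Query Complexity).** *Let $0<\gamma\le1/2$. Class $k$ has margin $\gamma$ if $x^*+\gamma B\subseteq\mathcal X_k$ for some unknown $x^*\in B$. The query complexity $Q$ is the least number of queries with which some algorithm, knowing $K$ and $\gamma$, queries a point of $\mathcal X_k$ with probability at least $1/2$ for every classifier in which class $k$ has margin $\gamma$.*

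Counting the output as a query, a lower bound on $Q$ applies to finding an $\epsilon$-IMAC for any $\epsilon$. Our upper bounds will also produce an $\epsilon$-IMAC.

Given $\mathcal Z$ and $\gamma$, let $Q(n)$ and $\Delta(n)$ be the suprema of the query complexity and the distortion over all induced costs with $D\le n$, taking $K=n$. Put $\lambda(n)=\ln(2Q(n)+1)>1$. John's theorem gives $\Delta(n)\le\sqrt n$.

## 3 Theory of Hidden Classes

We first show that an efficient attack supplies a short list of points that approximately evaluates the dual norm. The non-target classes can be chosen to restrict where these points lie. Together these facts constrain the norm.

For a finite set $V$, write $V^\circ=\{x:v\cdot x\le1\text{ for all }v\in V\}$.

**Lemma 1.** *Let $V\subset B_*$ with $|V|\le K-2$, and let $\beta>0$. Let $w$ be a random vector, each value of which admits $x^*\in B$ with*
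$$w\cdot x^*-\gamma\|w\|_*>\max\{\beta,\ \gamma+\max_{v\in V}v\cdot x^*\}.\tag{3}$$
*Then some $x\in V^\circ$ satisfies $\Pr(w\cdot x\ge1)\ge1/(2Q)$.*

*Proof.* Let $f_0$ have the constant score $\beta$ and the scores $v\cdot x$ for $v\in V$. Let $f_w$ have in addition the target score $w\cdot x$. By (3), the target has margin $\gamma$.

Until it hits the target, an algorithm makes the same queries on $f_w$ as on $f_0$. Averaging over its coins and its $Q$ queries gives a fixed point $y$ that lies in the target class with probability at least $1/(2Q)$ over $w$. On this event $w\cdot y\ge m$, where $m=\max\{\beta,\max_v v\cdot y\}>0$. Take $x=y/m$. □

**Lemma 2.** *Let $V\subset B_*$ with $|V|\le K-2$, and let $w$ be an integrable random vector. There is $L\subset V^\circ$ with $|L|\le2Q+1$ and*
$$\mathbb E\|w\|_*\le8\,\mathbb E\max_{x\in L}w\cdot x .$$

*Proof.* Assume $\mathbb E\|w\|_*>0$, and let $P$ be the law of $w$ reweighted in proportion to $\|w\|_*$. Say that $x$ *covers* $w$ if $w\cdot x\ge\|w\|_*/4$.

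The vector $4w/\|w\|_*$ satisfies (3) with $\beta=1$ and a point $x^*$ at which its norm is attained, since $4-4\gamma>1+\gamma$. Apply Lemma 1 repeatedly, with $P$ conditioned on the vectors not yet covered. After $2Q$ steps the uncovered mass is at most $(1-1/(2Q))^{2Q}<1/2$. Let $L$ consist of the chosen points and $0$. The maximum is then nonnegative, and its expectation is at least $\frac14\mathbb E[\|w\|_*\mathbf 1_{\rm covered}]\ge\frac18\mathbb E\|w\|_*$. □

The next lemma selects the non-target classes. Its use is related to known inclusions for random polytopes, such as those for random sign vectors in [9].

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb R^D$ and let $t\ge1$. Put $A_x=\{v\in B_*:v\cdot x>1\}$. There is $V\subset B_*$ of size $O(Dte^t)$ such that $\mu(A_x)<e^{-t}/16$ for every $x\in V^\circ$. For these $x$, also $\nu(A_x)<1/4$ for every probability measure $\nu\ll\mu$ with $\int(d\nu/d\mu)^2d\mu\le e^t$.*

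*Proof.* The sets $A_x$ have VC dimension at most $D+1$. By the net theorem [4], some set of $O((D/\eta)\ln(1/\eta))$ points meets every $A_x$ of measure at least $\eta=e^{-t}/16$. Let $V$ be its intersection with $B_*$. If $x\in V^\circ$, then $V$ misses $A_x$, which proves the first claim. Cauchy–Schwarz gives $\nu(A_x)^2\le e^t\mu(A_x)$, which proves the second. □

We now fix $\mathcal Z$. Let $\chi_j$ be independent random signs and $g_j$ independent standard Gaussians. Let $\tau(n)$ and $\kappa(n)$ be the least constants such that all $v_1,\dots,v_n\in\mathcal Z^*$ with $\sum\|v_j\|_*^2=1$ satisfy
$$1/\kappa(n)\le\mathbb E\Big\|\sum\chi_jv_j\Big\|_*\le\tau(n).$$
These type and cotype constants are nondecreasing and at least $1$. Splitting a sum into $m$ groups gives
$$\tau(mn)\le\sqrt m\,\tau(n),\qquad\kappa(mn)\le\sqrt m\,\kappa(n).\tag{4}$$
We use two classical facts.

- **(F1)** $\Delta(n)\le C\tau(n)\kappa(n)$ for an absolute constant $C$. This is Kwapień's theorem [13], with Tomczak-Jaegermann's reduction to $n$ vectors [19] and Kahane's inequality.
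- **(F2)** By Maurey and Pisier [16], one of two cases holds. Either every finite-dimensional normed space embeds in $\mathcal Z^*$ with distortion at most $2$, or $\mathcal Z^*$ has some finite cotype $q\ge2$. In the second case $\kappa(n)\le Cn^{1/2-1/q}$ and $\mathbb E\|\sum g_jv_j\|_*\le C\,\mathbb E\|\sum\chi_jv_j\|_*$, with $C$ depending only on $\mathcal Z$ and $q$.

Take at most $n$ nonzero vectors $v_j\in\mathcal Z^*$ with $\sum\|v_j\|_*^2=1$, and work with the induced cost dual to their span. Let $\xi$ equal $\pm v_j/\|v_j\|_*$, each signed index having probability $\|v_j\|_*^2/2$. For independent copies $\xi_i$, put
$$G=\sum_j g_jv_j,\qquad \ell=\mathbb E\|G\|_*,\qquad S=\frac1{\sqrt s}\sum_{i=1}^s\xi_i,\qquad \|x\|_G^2=\sum_j(v_j\cdot x)^2 .$$
The variables $G\cdot x$, $\xi\cdot x$ and $S\cdot x$ all have variance $\|x\|_G^2$. Since $\xi$ is symmetric and has norm one,
$$1/\kappa(s)\le\mathbb E\|S\|_*\le\tau(s).\tag{5}$$

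**Lemma 4.** *Let $t\ge1$. Let either $a=\ell$, or $a=\tau(s)$ with $s\ge t^2$. There is $V\subset B_*$ of size $O(nte^t)$ such that every $x\in V^\circ$ satisfies $|\xi\cdot x|\le1$ and has a decomposition*
$$x=x'+x'',\qquad\|x'\|\le9,\qquad\|x''\|_G\le9a/\sqrt t .$$

*Proof.* Include all vectors $\pm v_j/\|v_j\|_*$ in $V$, which ensures $|\xi\cdot x|\le1$. Let $\mathcal E=\{\sum\theta_jv_j:|\theta|_2\le1\}$. The support function of $aB_*\cap\sqrt t\,\mathcal E$ at $x$ equals
$$\min_{x=x'+x''}\big(a\|x'\|+\sqrt t\,\|x''\|_G\big).$$
It therefore suffices to ensure $h\cdot x\le9a$ whenever $h=\sum\theta_jv_j$, $|\theta|_2^2\le t$ and $\|h\|_*\le a$.

Suppose $a=\ell$. Add to $V$ the set from Lemma 3 for the law $\mu$ of $G/(3\ell)$. The law $\nu$ of $(G+h)/(3\ell)$ satisfies $\int(d\nu/d\mu)^2d\mu\le e^{|\theta|_2^2}\le e^t$. By Markov's inequality and symmetry, with probability at least $1/4$ both $\|G\|_*\le2\ell$ and $G\cdot x\ge0$. If $h\cdot x>3\ell$, this would give $\nu(A_x)\ge1/4$. Hence $h\cdot x\le3a$.

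Suppose $a=\tau(s)$. This time use Lemma 3 for the law $\mu$ of $S/(6a)$. On the signed indices defining $\xi$, let $\psi(\pm,j)=\pm\theta_j/\|v_j\|_*$. Then $\mathbb E\psi\xi=h$ and $\mathbb E\psi^2\le t$. Put $\psi'=\psi\mathbf 1_{|\psi|\le\sqrt s}$ and $h'=\mathbb E\psi'\xi$. Since $\mathbb E|\psi-\psi'|\le t/\sqrt s\le1$,
$$\|h-h'\|_*\le1,\qquad|(h-h')\cdot x|\le1 .$$

Reweight each of the $s$ independent indices by $1+\psi'/\sqrt s$. This function is nonnegative, and it has mean one because $\psi'$ is odd. The product density has second moment at most $(1+t/s)^s\le e^t$. By Jensen's inequality, the same bound holds for $d\nu/d\mu$, where $\nu$ is the new law of $S/(6a)$.

Under the new law $S$ has mean $h'$, and symmetrization gives $\mathbb E\|S-h'\|_*\le2a$. Also $S\cdot x$ has variance at most $1$. By the Markov and Chebyshev inequalities, with probability at least $1/4$ both
$$\|S-h'\|_*\le4a\qquad\text{and}\qquad S\cdot x\ge h'\cdot x-2 .$$
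On this event $\|S\|_*\le5a+1\le6a$. Since $\nu(A_x)<1/4$, we must have $h'\cdot x-2\le6a$. Thus $h\cdot x\le6a+3\le9a$. □

**Theorem 1.** *If $\mathcal Z^*$ has finite cotype $q$, then $\lambda(n)\ge c\,\Delta(n)^{2/q}$ for all $n\ge2$. Otherwise $\lambda(n)\ge cn\ge c\,\Delta(n)^2$. Here $c>0$ depends only on $\mathcal Z$ and $q$.*

*Proof.* Choose an absolute integer $C_0\ge4$ such that Lemma 4 with $t=1$ gives $|V|\le C_0n-2$. Write $\lambda=\lambda(C_0n)$.

Apply Lemma 2 with $V=\{\pm v_j/\|v_j\|_*\}$ and $w=\sum\chi_jv_j$. For $x\in V^\circ$ we have $\sum(v_j\cdot x)^2\le1$. The subgaussian maximal inequality gives
$$\tau(n)\le8\sqrt{2\lambda}.\tag{6}$$
In the first case of (F2), embedding $\ell_1^n$ shows that $\tau(n)\ge\sqrt n/2$. Then (6) and monotonicity prove the second assertion.

Now assume cotype $q$. Take $V$ from Lemma 4 with $t=1$ and $a=\ell$. Since $\|x'\|_G=\sqrt{\pi/2}\,\mathbb E|G\cdot x'|\le12\ell$, every $x\in V^\circ$ has $\|x\|_G\le21\ell$. Apply Lemma 2 to $w=S$. By (5) and the maximal form of Bernstein's inequality,
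$$c\,s^{1/q-1/2}\le\mathbb E\|S\|_*\le C\big(\ell\sqrt\lambda+\lambda/\sqrt s\big).$$
Choose $s=\lceil(C'\lambda)^q\rceil$ with $C'$ large enough that the last term is at most half of the left side. This gives $\ell\ge c\lambda^{(1-q)/2}$. By (F2),
$$\kappa(n)\le C\lambda^{(q-1)/2}.\tag{7}$$
Combining (F1), (4), (6) and (7) yields $\Delta(2C_0n)\le C\lambda(C_0n)^{q/2}$. Monotonicity finishes the proof, after adjusting $c$ for bounded $n$. □

For a polynomial attack, Theorem 1 only bounds the distortion by a power of $\ln n$. Using more classes removes this loss, because the factor $1/\sqrt t$ in Lemma 4 cancels the cost of maximizing over the list.

**Theorem 2.** *Suppose that for some $\gamma\in(0,1/2]$ and some $A$ we have $Q(n)\le n^A$ for all $n\ge2$. Then $\Delta(n)\le2^{O(\log^*n)}$, with a constant depending on $\mathcal Z$ and $A$.*

*Proof.* Constants may depend on $\mathcal Z$ and $A$. By Theorem 1, $\mathcal Z^*$ has finite cotype. By (7), $\kappa(s)\le C(\ln 2s)^C$.

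Let $n$ be large, $t=\ln n$ and $s=\lceil t^{20}\rceil$. The sets in Lemma 4 have at most $n^3-2$ elements, so the lists supplied by Lemma 2 satisfy $\ln|L|\le Ct$.

We first record a comparison. If $\ln|L'|\le Ct$ and $|\xi\cdot x|\le9$ for all $x\in L'$, then
$$\Big|\mathbb E\max_{x\in L'}S\cdot x-\mathbb E\max_{x\in L'}G\cdot x\Big|\le1/t .\tag{8}$$
This follows by Lindeberg's replacement argument, in the form used in [8]. Put $\beta=s^{1/6}$ and $F(y)=\beta^{-1}\ln\sum_{x\in L'}e^{\beta y\cdot x}$. The function $F$ is within $Ct/\beta$ of the maximum. Its third derivative in direction $h$ is at most $8\beta^2\max_x|h\cdot x|^3$ in absolute value. Replace the $\xi_i$ in $S$ one at a time by independent copies of $G$. The first two moments agree, and $\mathbb E\max_x|G\cdot x|^3\le Ct^{3/2}$. Taylor's formula bounds the total error by
$$Ct/\beta+C\beta^2t^{3/2}/\sqrt s\le Ct^{3/2}s^{-1/6}\le1/t .$$

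For either choice of $a$ in Lemma 4, decompose each $x\in L$ as $x'+x''$. The Gaussian maximal inequality gives
$$\mathbb E\max_{x\in L}G\cdot x''\le\frac{9a}{\sqrt t}\sqrt{2\ln|L|}\le Ca.\tag{9}$$

First take $a=\tau(s)$ and apply Lemma 2 to $w=G$. Using (8) for the points $x'$, then (5) and (9),
$$\ell/8\le\mathbb E\max_{x\in L}S\cdot x'+1/t+Ca\le9\,\mathbb E\|S\|_*+1/t+Ca\le C\tau(s).$$
Since $\mathbb E\|\sum\chi_jv_j\|_*\le\sqrt{\pi/2}\,\ell$, we conclude that $\tau(n)\le C\tau(s)$.

Next take $a=\ell$ and apply Lemma 2 to $w=S$. Using (8) for the points $x$, together with (5) and (9),
$$\frac1{8\kappa(s)}\le\mathbb E\max_{x\in L}G\cdot x+\frac1t\le9\ell+C\ell+\frac1t .$$
As $\kappa(s)\le C(\ln t)^C$, the term $1/t$ is at most half of the left side for large $n$. Hence $\ell\ge c/\kappa(s)$, and (F2) gives $\kappa(n)\le C\kappa(s)$.

We have shown that, for all large $n$,
$$\tau(n)\kappa(n)\le C\,\tau(s)\kappa(s),\qquad s=\lceil(\ln n)^{20}\rceil .$$
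After $O(\log^*n)$ iterations the argument is bounded by a constant. Now apply (F1). □

The preceding theorems range over all feature maps. For symmetric costs we obtain a bound for each individual norm.

**Theorem 3.** *For a symmetric cost on $\mathbb R^D$ and $1\le n\le\min\{D,(K-2)/10\}$, we have $\ln(2Q+1)\ge\Lambda_n/2304$.*

*Proof.* All weights will be supported on the first $n$ coordinates, so we work with the restricted norm and write $\Lambda=\Lambda_n$. We may assume $\Lambda>1$. Separation in (2), followed by the limit $\lambda\uparrow\Lambda$, gives $w^0$ with
$$\|w^0\|_*=1,\qquad\Lambda|w^0|_\infty+\sqrt\Lambda\,r|w^0|_2\le1.$$

Choose $u\in B_*$ with $|u|_2=1/r$. The outer products of its signed permutations sum to a multiple of the identity. By [3], any such family in $\mathbb R^n$ has a nonnegative combination of at most $4n$ members whose condition number is at most $9$. Normalize this to a convex combination $\sum p_iu_iu_i^{\mathsf T}$. Its trace is $r^{-2}$, so its least eigenvalue is at least $1/(9nr^2)$.

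Let $V$ consist of the $\pm u_i$ and $\pm\delta_1,\dots,\pm\delta_n$. Then $|V|\le10n$, and the first $n$ coordinates of every $x\in V^\circ$ satisfy
$$|x|_\infty\le1,\qquad|x|_2^2\le9nr^2 .$$

Let $w$ be a uniformly random signed permutation of $w^0$. For $0<\theta\le\Lambda$, the bound $\cosh y\le1+y^2$ on $[-1,1]$ gives
$$\mathbb Ee^{\theta w\cdot x}\le\mathbb E\prod_{d\le n}(1+\theta^2w_d^2x_d^2)\le\prod_{d\le n}\Big(1+\theta^2x_d^2\frac{|w^0|_2^2}n\Big)\le e^{9\theta^2/\Lambda}.$$
For the middle step, expand the product and use Maclaurin's inequality, $\mathbb E\prod_{d\in I}w_d^2\le(|w^0|_2^2/n)^{|I|}$. Lemma 2 now yields
$$\frac18\le\mathbb E\max_{x\in L}w\cdot x\le\frac{\ln(2Q+1)}\theta+\frac{9\theta}\Lambda.$$
Take $\theta=\Lambda/144$. □

For $\ell_1$ we have $\Lambda=1$, so a separate argument is needed to exclude a polynomial attack.

**Theorem 4.** *For the $\ell_1$ cost with $K=D=n$ and $\gamma\le1/30$, we have $Q\ge n^{\Omega(\ln n)}$.*

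*Proof.* Let $n$ be large, $s=\lfloor n^{1/4}\rfloor$ and $t=(\ln n)/4$. We use only the first $s^2$ coordinates. Apply Lemma 3 to the uniform measure $\mu$ on $\{\pm1\}^{s^2}$. The resulting $V$ has at most $n-2$ elements.

Let $x\in V^\circ$. If $|x|_2>2$, the Paley–Zygmund inequality would give $\mu(A_x)\ge3/32$, so $|x|_2\le2$. For $h\in B_\infty\cap\sqrt tB_2$, let $\nu$ be the product measure on signs with mean $h$. Its density has second moment $\prod(1+h_d^2)\le e^t$. By Chebyshev's inequality, $v\cdot x\ge h\cdot x-4$ with $\nu$-probability at least $3/4$. Hence $h\cdot x\le5$. As in Lemma 4, it follows that
$$x=x'+x'',\qquad|x'|_1\le5,\qquad|x''|_2\le5/\sqrt t.$$

Divide the coordinates into $s$ groups of size $s$. Let $\zeta$ have one nonzero entry in each group, equal to $\pm1$, with all positions and signs uniform and independent. Put $w=\zeta/10$ and $x^*=\zeta/s$. By Hoeffding's inequality, $\max_vv\cdot x^*\le1/30$ with probability at least $1-ne^{-s/1800}\ge1/2$. On this event (3) holds with $\beta=1/30$.

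For $y\in\mathbb R^s$, we have
$$\frac1s\sum_d\cosh y_d\le1+\frac{\cosh|y|_2-1}s\le\exp\frac{|y|_2^2}{\ln s}.$$
The first inequality follows from the power series. For $|y|_2\ge\ln s$, the second follows from $\cosh|y|_2\le e^{|y|_2}$. For $|y|_2<\ln s$, it follows from $\cosh|y|_2-1\le s|y|_2^2/\ln^2s$.

Multiplying over the groups gives $\mathbb Ee^{\theta\zeta\cdot x''}\le\exp(25\theta^2/(t\ln s))$. Therefore
$$\Pr(w\cdot x\ge1)\le\Pr(\zeta\cdot x''\ge5)\le s^{-t/4}.$$
Conditioning on the event above at most doubles this probability. Lemma 1 gives $Q\ge s^{t/4}/4$. □

We remark that Theorems 3 and 4 also hold in the model of [20], where queries lie in a bounded box and the weights are linearly independent. Here we require $K\le D$ and that the box contain $2B$.

Indeed, both proofs use Lemma 1 only for finitely supported $w$. Perturb the weights of $f_0$ to be independent, and perturb each $w$ out of their span, changing every score by at most $\eta$ on the box. Then lower the target bias by $2\eta$. A hit still implies $w\cdot y\ge m$ for the unperturbed scores. The strict inequality (3) preserves the margin when $\eta$ is small.

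## 4 Algorithm for Finding an $\epsilon$-IMAC

The algorithm probes at random until it is well inside the target class, and then minimizes the cost over that class. Choose coordinates with $B_1\subseteq B\subseteq B_\infty$. Auerbach's lemma provides them for every norm, and the standard coordinates work for symmetric norms. All queries will lie in $[-H,H]^D$, where $H=2+\sqrt{\ln2D}$.

**Definition 2 (Probing Scheme).** *A matrix $M$ with $MB_2\subseteq B$, a number $\rho\ge0$ and a finite set $Y$ form a probing scheme if the following holds. For all $x^*\in B$ and $u_1,\dots,u_K\in B_*$, there are $y\in Y$ and $z\in\rho MB_2$ with*
$$u_j\cdot(y+z-x^*)\le\gamma/4\ \text{ for all }j,\qquad|y+z-x^*|_\infty\le1/2 .$$

**Algorithm 1: Evasion from a probing scheme**

1. Set $\sigma=\gamma/\sqrt{32\ln4K}$ and $N=\lceil4|Y|(4K)^{32\rho^2/\gamma^2}\rceil$.
2. Repeat at most $N$ times: draw $y\in Y$ uniformly and a standard Gaussian vector $g$, and put $x=y+\sigma Mg$. If $x$ and all $x\pm(\gamma/4)\delta_d$ lie in $[-H,H]^D$, query them. If all have label $k$, go to step 3.
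3. If such an $x$ was found, minimize the cost over $\mathcal X_k\cap[-H,H]^D$ by the ellipsoid method, with $x$ as interior point.

**Theorem 5.** *For every probing scheme, $Q\le N$. If class $k$ has margin $\gamma$ and a bound $0<a_0\le\mathrm{MAC}(k)$ is known, then for $0<\epsilon<1$ Algorithm 1 finds an $\epsilon$-IMAC with probability at least $3/4$. It uses at most $(2D+1)N+\mathrm{poly}(D,\ln\frac1{\gamma\epsilon a_0})$ queries.*

*Proof.* Separate each nonempty class $\mathcal X_j$, $j\ne k$, from $x^*+\gamma B$. This gives $u_j\in B_*$ with $u_j\cdot(x-x^*)\ge\gamma$ on $\mathcal X_j$. Take $y$ and $z=M\theta$ from Definition 2, where $|\theta|_2\le\rho$. Let $A$ be the event that
$$u_j\cdot(\sigma Mg-z)\le\gamma/4\ \text{ for all }j,\qquad|\sigma Mg-z|_\infty\le\sqrt{\ln2D}.$$

Suppose that $g$ had mean $\theta/\sigma$. Each linear form above, including each coordinate, would then be a centered Gaussian of variance at most $\sigma^2\le1/256$. Thus $A$ would have probability at least $1-\frac14-(2D)^{-127}>1/\sqrt2$. The density of the shifted law has second moment $e^{|\theta|_2^2/\sigma^2}$. By Cauchy–Schwarz, under the actual law
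$$\Pr(A)\ge\tfrac12e^{-\rho^2/\sigma^2}=\tfrac12(4K)^{-32\rho^2/\gamma^2}.$$

If the correct $y$ is drawn and $A$ occurs, all $2D+1$ test points $p$ lie in the cube and satisfy $u_j\cdot(p-x^*)\le3\gamma/4$ for all $j$. They therefore have label $k$. This happens in some round with probability at least $1-e^{-2}$. Querying only $x$ in each round shows that $Q\le N$.

By convexity, a successful test certifies that $\mathcal C=\mathcal X_k\cap[-H,H]^D$ contains the Euclidean ball of radius $r_0=\gamma/(4\sqrt D)$ about $x$. Given this ball and $\eta>0$, the method of [11, Theorem 4.3.13] uses $\mathrm{poly}(D,\ln(H/(r_0\eta)))$ membership queries. It returns a point within distance $\eta$ of $\mathcal C$, whose cost exceeds by at most $\eta$ that of every point at depth at least $\eta$ in $\mathcal C$.

Moving any point within distance $\eta$ of $\mathcal C$ a fraction $3\eta/r_0$ of the way to $x$ puts it at depth at least $\eta$. Its cost changes by $O(DH\eta/r_0)$. Apply this to an optimal point of the closure of $\mathcal X_k$, which lies in $B$, and to the returned point. We obtain an instance of class $k$ with cost at most $\mathrm{MAC}(k)+O(DH\eta/r_0)$. Choose $\eta$ to make the error at most $\epsilon a_0$. □

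**Corollary 1.** *Fix $\gamma\in(0,1/2]$. For every normed space $\mathcal Z$ there are $c,C>0$ such that, for all $n\ge2$,*
$$c\,\Delta(n)^c\le\ln(2Q(n)+1)\le C\,\Delta(n)^2\ln n .$$
*In particular, $Q(n)$ is at most quasi-polynomial if and only if $\Delta(n)$ is at most polylogarithmic.*

*Proof.* The lower bound is Theorem 1. For a cost of distortion $\Delta$, choose $M$ with $MB_2\subseteq B\subseteq\Delta MB_2$. Apply Theorem 5 with $\rho=\Delta$ and $Y=\{0\}$. □

**Corollary 2.** *For every symmetric cost on $\mathbb R^D$ and $K\ge12$, with absolute constants $c,C>0$,*
$$c\min\{1,K/D\}^2\Lambda\le\ln(2Q+1)\le C\gamma^{-2}\Lambda\ln K\ln 2D .$$

*Proof.* If $D\le mn$, split the coordinates into $m$ blocks of size at most $n$. The inscribed Euclidean radii satisfy $r_D\ge r_n/\sqrt m$. Decomposing each block by (2) therefore gives $\Lambda\le m^2\Lambda_n$. The lower bound follows from Theorem 3 with $n=\min\{D,\lfloor(K-2)/10\rfloor\}$.

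For the upper bound, put $\eta=\gamma^2/(35\ln4K)$ and take
$$M=rI,\qquad\rho=\sqrt\Lambda,\qquad Y=\{y\in\eta\mathbb Z^D:|y|_1\le2\Lambda\}.$$
Then $|Y|\le(2D+1)^{2\Lambda/\eta}$. Write $x^*=y^0+z$ as in (2). We may assume that each $y^0_d$ lies between $0$ and $x_d^*$, since projecting it onto this interval increases neither $|y_d^0|$ nor $|z_d|$. Hence $\|y^0\|\le1$.

Round the coordinates of $y^0$ independently and without bias to adjacent multiples of $\eta$, obtaining $y$. For $u\in B_*$ we have $|u|_\infty\le1$, so
$$\operatorname{Var}(u\cdot y)\le\eta\sum_du_d^2|y_d^0|\le\eta\sum_d|u_d||y^0_d|\le\eta .$$
Bernstein's inequality gives $\Pr(u\cdot(y-y^0)>\gamma/4)\le e^{-\gamma^2/(35\eta)}=1/(4K)$. Also $\mathbb E|y|_1\le\Lambda$, so $y\in Y$ with probability at least $1/2$. Finally $|y-y^0|_\infty\le\eta$. Some outcome therefore satisfies Definition 2, and Theorem 5 applies. □

## 5 Examples

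### 5.1 The $\ell_p$ Costs

**Corollary 3.** *Fix $\gamma\in(0,1/2]$ and let $K=D=n$. For $\ell_2$, $Q=n^{O(1)}$. For $\ell_1$ and $\gamma\le1/30$, $Q=n^{\Theta(\ln n)}$. For every other $p\in[1,\infty]$, with $\alpha(p)>0$ as in (1),*
$$c\,n^{\alpha(p)}\le\ln(2Q+1)\le C\,n^{\alpha(p)}\ln^2n .$$

*Proof.* For $\ell_2$, use Theorem 5 with $M=I$, $\rho=1$ and $Y=\{0\}$. For $\ell_1$, use Theorem 4 and Corollary 2. For the remaining cases it suffices to show $n^\alpha/8\le\Lambda\le n^\alpha$. By (2), every $w$ of dual norm one satisfies
$$1\le\Lambda|w|_\infty+\sqrt\Lambda\,r|w|_2.\tag{10}$$

If $p>2$, then $r=1$ and $B_p\subseteq n^{\alpha/2}B_2$, so $\Lambda\le n^\alpha$. A constant vector $w$ of dual norm one has $|w|_\infty\le n^{-\alpha}$ and $|w|_2=n^{-\alpha/2}$.

If $1<p<2$, then $r=n^{1/2-1/p}$. Put $s=n^{2-p}$. Split $x\in B_p$ into the part $y$ whose entries exceed $s^{-1/p}$ in absolute value and the remainder $z$. Then
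$$|y|_1\le s^{1-1/p}=n^\alpha,\qquad|z|_2^2\le s^{1-2/p}=n^\alpha r^2,$$
so $\Lambda\le n^\alpha$. A vector $w$ of dual norm one with $\lceil s\rceil$ equal nonzero entries has $|w|_\infty\le n^{-\alpha}$ and $r|w|_2\le\sqrt2\,n^{-\alpha/2}$.

In both cases (10) gives $\Lambda\ge n^\alpha/8$. □

On $[1,2]$ the exponent is largest at $p=\sqrt2$, where it equals $3-2\sqrt2$. The margin assumption is needed even for $\ell_2$. After rescaling, the hard instances for $\ell_\infty$ have Euclidean margin $1/(2\sqrt n)$ and require $e^{\Omega(n)}$ queries.

### 5.2 A Non-Euclidean Space with a Polynomial Attack

The conclusion of Theorem 2 cannot be strengthened to bounded distortion. Following [12], we use the 2-convexified Tsirelson space $J$. It is reflexive, has a 1-unconditional basis $(e_i)$ and is not isomorphic to a Hilbert space. Moreover, there is a constant $C_J$ such that, for every $m$, each subspace of $\overline{\operatorname{span}}\{e_i:i>m\}$ of dimension at most $2^m$ has distortion at most $C_J$ [7, 12].

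**Theorem 6.** *For $\mathcal Z=J^*$ and each fixed $\gamma\in(0,1/2]$, $Q(n)$ is bounded by a polynomial while $\Delta(n)\to\infty$.*

*Proof.* If $\Delta(n)$ were bounded, $J$ would be isomorphic to a Hilbert space by [13].

Consider an induced cost with dual $E\subset J$, where $\dim E\le n$. Let $m=\lceil\log_2n\rceil$ and let $P$ be the projection onto the first $m$ basis vectors. The space $(I-P)E$ has distortion at most $C_J$. Hence there is a matrix $M$ with
$$|M^{\mathsf T}u|_2\le\|(I-P)u\|_J\le C_J|M^{\mathsf T}u|_2\qquad(u\in E).$$
The first inequality implies $MB_2\subseteq B$.

Extend $x^*\in B$ to a functional $\varphi$ on $J$ of norm at most one. Then $x^*=y^0+z$, where $y^0\cdot u=\varphi(Pu)$ and $z\cdot u=\varphi((I-P)u)$. The second inequality gives $z\in C_JMB_2$. The point $y^0$ lies in the unit ball of a subspace of dimension at most $m$ that does not depend on $x^*$.

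Let $Y$ be a $(\gamma/4)$-net of this ball, of size at most $(9/\gamma)^m$. Then $(M,C_J,Y)$ is a probing scheme, and Theorem 5 gives a polynomial bound. □

## 6 Conclusions

Given a ball inside the target class, evasion is polynomial for every norm. Given only a fixed margin and a budget, a polynomial attack for all linear feature maps forces the cost to be Euclidean up to a factor $2^{O(\log^*n)}$. For a single symmetric cost and proportionally many classes, the parameter $\Lambda$ determines the exponent up to logarithmic factors.

Our bounds for symmetric costs need not match when there are far fewer classes than features. Our algorithm also assumes continuous features that can move in both directions. Removing these restrictions, and finding the fastest growth of $\Delta(n)$ compatible with a polynomial attack, remain open.
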